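# A SHORT PROOF OF THE MINIMUM PRINCIPLE FOR CONTROL PROBLEMS WITH COMMENSURATE TIME-DELAYS AND REGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Minimum Principle of Göllmann and Maurer for problems with commensurate delays in state and control, terminal equalities and mixed control-state inequalities. No undelayed Minimum Principle is invoked. All multipliers come from one separation argument, and one test variation shows that the multiplier of the mixed constraint is a bounded function. We obtain nonzero multipliers, which the published wording does not demand. This requires corrections to the statement. The constraints at times coupled by the delays must be jointly regular along the optimal control and its limit values. The minimum condition must be restricted to regular feasible values within the radius of optimality, which is infinite for a Pontryagin minimum. Five examples show that these corrections cannot be omitted.

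*2020 Mathematics Subject Classification.* 49K21, 49K15.

*Key words and phrases.* Optimal control, multiple delays, mixed constraints, minimum principle.

## 1. Introduction

Necessary conditions for control systems with delays are almost as old as the Maximum Principle itself; cf. [12, 13, 19]. Boccia and Vinter [2] treat nonsmooth data and arbitrary delays, but no mixed control-state constraints. For such constraints and commensurate delays, a Minimum Principle was given by Göllmann, Kern and Maurer [9] and extended to multiple delays by Göllmann and Maurer [10, Theorem 3.1].

The proof in [10] is a reduction. Guinn's transformation [11], which is attributed to Warga in [2], produces a larger undelayed problem with coupled boundary conditions. The undelayed Minimum Principle with mixed constraints is then quoted, and its multipliers are translated back. The analytic work thus lies in the quoted theorem. Its proofs use abstract multiplier rules [14, 16], sliding modes [4], a change of the time variable [5], or limits of penalized problems [3, 18]. Some of these works also allow pure state constraints or mixed equalities, which occur neither in [10] nor here.

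In this paper, one direct argument replaces both the reduction and the quoted theorem. Controls are switched on sets that are periodic with the common step of the delays, so that all delayed arguments switch together. The resulting variations form one convex cone, to which a separation theorem is applied once. Besides this, we use Picard iteration, Gronwall's lemma, Brouwer's theorem and the duality $(L^1)^*=L^\infty$. We need no implicit function theorem, variational principle, measurable selection, decomposition of $(L^\infty)^*$, or compactness argument for families of multipliers.

The ingredients are classical, and our contribution is their short arrangement. Rapid switching combined with a fixed point argument goes back to Gamkrelidze [8]; cf. [16, 19] and, for commensurate control delays, [17]. Separation in $L^\infty$, the closure in measure of a control, and the use of regularity to exclude singular multipliers are ideas of Dubovitskii and Milyutin; cf. [6, 7, 15]. Minimum conditions restricted to regular control values appear in [1, 14].

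The statement needs some care. As printed, [10, Theorem 3.1] does not exclude zero multipliers, and these satisfy all its conditions. Its content is the existence of *nonzero* multipliers, and this is what we prove. With that requirement the printed wording is false, and we correct it as follows.

- Regularity is imposed jointly on the constraints at all times coupled by the delays, as the proof in [10] requires. It must also hold at the limit values of the optimal control.
- The minimum condition is global for a Pontryagin minimum, but only local for a weak minimum.
- A comparison value must satisfy the constraints at the times at which it acts, and must be a regular point of them.

We formulate the problem (Section 2), prove the theorem (Section 3), and show by examples that each correction is needed (Section 4).

## 2. Optimal control problems with multiple time-delays

Let $T>0$ and $0=r_0<r_1<\dots<r_d$. For a state $x(t)\in\mathbb R^n$, a control $u(t)\in\mathbb R^m$ and a function $\phi(t,y_0,\dots,y_d,v_0,\dots,v_d)$, we abbreviate

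$$\phi[x,u](t):=\phi\big(t,x(t-r_0),\dots,x(t-r_d),u(t-r_0),\dots,u(t-r_d)\big).$$

The problem (MDOCP) of [10] is to minimize

$$J(u,x)=g(x(T))\tag{1}$$

over $(u,x)\in L^\infty([0,T],\mathbb R^m)\times W^{1,\infty}([0,T],\mathbb R^n)$ subject to

$$\dot x=f[x,u]\quad\text{a.e. on }[0,T],\tag{2}$$

$$x=x_0\ \text{ on }[-r_d,0],\qquad u=u_0\ \text{ on }[-r_d,0),\tag{3}$$

$$\psi(x(T))=0,\tag{4}$$

$$C[x,u]\le0\quad\text{a.e. on }[0,T].\tag{5}$$

The functions $g,f,\psi,C$ are of class $C^1$, with values in $\mathbb R,\mathbb R^n,\mathbb R^q,\mathbb R^p$. The initial functions $x_0,u_0$ are continuous on $[-r_d,0]$, and states and controls are always continued by (3). Vector inequalities are componentwise, and $^*$ denotes transposition. An integral cost can be absorbed into an additional state variable.

Pairs satisfying (2)–(5) are *admissible*. An admissible pair $(\hat u,\hat x)$ is a *local minimum of radius* $\rho\in(0,\infty]$ if for each $R\in(0,\rho)$ there is $\eta>0$ such that $J(u,x)\ge J(\hat u,\hat x)$ for all admissible pairs with

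$$\|u-\hat u\|_\infty\le R,\qquad\|u-\hat u\|_1+\|x-\hat x\|_\infty\le\eta .$$

This covers both notions of optimality mentioned in [10]. A weak minimum has some radius $\rho>0$. A Pontryagin minimum [15], and hence any strong or global minimum, has radius $\rho=\infty$.

## 3. Necessary optimality conditions

**Assumption 1** (Commensurability). *There are $h>0$ and integers $k_\delta,N$ with*

$$r_\delta=k_\delta h\quad(\delta=0,\dots,d),\qquad T=Nh.\tag{6}$$

The delays then couple the control values at the times $s+ih$, $i=0,\dots,N-1$. For $s\in[0,h]$ and $\Theta=(\theta_0,\dots,\theta_{N-1})\in(\mathbb R^m)^N$ put

$$G_i(s,\Theta):=C\big(s+ih,\ \hat x(s+ih-r_0),\dots,\hat x(s+ih-r_d),\ \theta_{i-k_0},\dots,\theta_{i-k_d}\big),$$

where $\theta_l:=u_0(s+lh)$ for $l<0$. Define $F_i$ in the same way from $f$. Let

$$G=(G_0,\dots,G_{N-1}),\qquad\hat\Theta(s)=(\hat u(s+ih))_{i=0}^{N-1},\qquad|\Theta|=\max_i|\theta_i|.$$

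Both $G$ and $G_\Theta$ are continuous. We call $(s,\Theta)$ *regular* if

$$G(s,\Theta)\le0\quad\text{and}\quad G(s,\Theta)+G_\Theta(s,\Theta)W<0\ \text{ for some }W.\tag{7}$$

A point with $G\le0$ is regular whenever the active rows of $G_\Theta$ are linearly independent: make these rows of $G_\Theta W$ equal to $-1$, and scale $W$ down. At a regular point,

$$G(s,\Theta+\varepsilon W)=(1-\varepsilon)G+\varepsilon(G+G_\Theta W)+o(\varepsilon)<0\quad\text{for small }\varepsilon>0.\tag{8}$$

Let $\Gamma$ be the smallest closed set containing $(s,\hat\Theta(s))$ for a.e. $s\in[0,h]$. It is compact, and $G\le0$ on it. For a piecewise continuous control, $\Gamma$ consists of the one-sided limits of $(s,\hat\Theta(s))$.

**Assumption 2** (Regularity). *Every point of $\Gamma$ is regular.*

The components of $G$ are the constraints of the augmented problem in [10], whose regularity is used in the proof given there. If $C$ contains no delayed controls, then $G_\Theta$ is block diagonal. Independence of its active rows is then exactly the rank condition of [10, Assumption 2].

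The free and the augmented Hamiltonian are

$$H=\lambda^*f,\qquad\mathcal H=\lambda^*f+\mu^*C.$$

A hat denotes evaluation along $(\hat u,\hat x)$ and the multipliers. In $\hat H(t\mid v_\delta=u)$ and $\hat C(t\mid v_\delta=u)$, the single argument $v_\delta$ is replaced by $u$.

Let $t=s+jh$ with $0\le s<h$. We call $u\in\mathbb R^m$ a *regular value at* $t$ if replacing $\theta_j$ by $u$ in $(s,\hat\Theta(s))$ gives a regular point. For a.e. $t$, the first condition in (7) then says that $u$ is *feasible at* $t$, that is,

$$\hat C(t+r_\delta\mid v_\delta=u)\le0\quad\text{for all }\delta\text{ with }t+r_\delta\le T.$$

**Theorem 3.1** (Minimum Principle). *Let $(\hat u,\hat x)$ be a local minimum of radius $\rho$ for (MDOCP), and let Assumptions 1 and 2 hold. Then there are $\lambda_0\ge0$, $\nu\in\mathbb R^q$, $\lambda\in W^{1,\infty}([0,T],\mathbb R^n)$ and $\mu\in L^\infty([0,T],\mathbb R^p)$, with $(\lambda_0,\nu,\lambda)\ne0$, such that the following hold for a.e. $t\in[0,T]$.*

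1. *Adjoint equation:*
$$\dot\lambda(t)^*=-\sum_{\delta=0}^d\chi_{[0,T-r_\delta]}(t)\,\hat{\mathcal H}_{y_\delta}(t+r_\delta).\tag{9}$$

2. *Transversality condition:*
$$\lambda(T)^*=\lambda_0g_x(\hat x(T))+\nu^*\psi_x(\hat x(T)).\tag{10}$$

3. *Minimum condition: for every regular value $u$ at $t$ with $|u-\hat u(t)|<\rho$,*
$$\sum_{\delta=0}^d\chi_{[0,T-r_\delta]}(t)\,\hat H(t+r_\delta)\le\sum_{\delta=0}^d\chi_{[0,T-r_\delta]}(t)\,\hat H(t+r_\delta\mid v_\delta=u).\tag{11}$$

4. *Local minimum condition:*
$$\sum_{\delta=0}^d\chi_{[0,T-r_\delta]}(t)\,\hat{\mathcal H}_{v_\delta}(t+r_\delta)=0.\tag{12}$$

5. *Sign and complementarity conditions:*
$$\mu(t)\ge0,\qquad\mu_i(t)\hat C_i(t)=0\quad(i=1,\dots,p).\tag{13}$$

**Remark.** Every feasible value is regular under the classical hypothesis that the active gradients are independent at all points with $G\le0$. The same is true, for a.e. $t$, if Assumption 2 holds and $C$ is convex in $(v_0,\dots,v_d)$. In that case (8) provides $\Theta'$ with $G(s,\Theta')<0$, and $W=\Theta'-\Theta$ works in (7) at any feasible $\Theta$. In both cases, a Pontryagin minimum satisfies (11) for all feasible values.

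*Proof.* Increments $z$ of the state and $w$ of the control are continued by zero to $t<0$. Put

$$f'(z,w)(t):=\sum_{\delta=0}^d\Big(\hat f_{y_\delta}(t)\,z(t-r_\delta)+\hat f_{v_\delta}(t)\,w(t-r_\delta)\Big),$$

and define $C'(z,w)$ likewise. The derivatives $g_x,\psi_x$ are taken at $\hat x(T)$. We write $b\ll0$, or $-b\gg0$, if all components of $b$ lie a.e. below a negative constant. The letter $K$ denotes various constants.

Call a set *periodic* if it has the form $S=\bigcup_{i=0}^{N-1}(S'+ih)$ with $S'\subset[0,h)$ measurable. If $t\in S$, then each $t-r_\delta$ is negative or lies in $S$. Hence

$$u=\tilde u\ \text{ on }S\quad\Longrightarrow\quad f[x,u]=f[x,\tilde u]\ \text{ and }\ C[x,u]=C[x,\tilde u]\ \text{ on }S.\tag{14}$$

We also recall the basic fact on delay equations. Let $\phi(t,y_0,\dots,y_d)$ be measurable and essentially bounded in $t$, and globally Lipschitz in the $y_\delta$, uniformly in $t$. By Picard iteration, $\dot x=\phi[x]$ has a unique solution for each continuous initial function. If $\tilde x$ is continuous and has the same initial function, Gronwall's lemma applied to $\max_{[0,t]}|x-\tilde x|$ gives

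$$\|x-\tilde x\|_\infty\le K\max_{t\in[0,T]}\Big|\tilde x(t)-\tilde x(0)-\int_0^t\phi[\tilde x]\,\mathrm d\tau\Big|.\tag{15}$$

Here $K$ depends only on $d$, $T$ and the Lipschitz constant.

**Step 1: An inward direction.** Each point of $\Gamma$ has a neighborhood on which one vector $W$ satisfies the strict inequality in (7) with a fixed margin. Finitely many such neighborhoods cover $\Gamma$. Let $(\bar w(s+ih))_i$ be the vector $W$ of the first one that contains $(s,\hat\Theta(s))$. This defines $\bar w\in L^\infty$ with

$$\hat C+C'(0,\bar w)\le-\gamma\mathbf 1\quad\text{a.e.},\tag{16}$$

for some $\gamma>0$, where $\mathbf 1=(1,\dots,1)^*$.

**Step 2: Variations.** Let $\mathcal U$ be the set of controls $u\in L^\infty$ with $\|u-\hat u\|_\infty<\rho$ and $C[\hat x,u]\ll0$. A *variation* is a triple $\xi=(z,w,e)$ in which $w\in L^\infty$ is arbitrary, $e$ is a finite, possibly empty, nonnegative combination of functions $f[\hat x,u]-\hat f$ with $u\in\mathcal U$, and

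$$\dot z=f'(z,w)+e,\qquad z(0)=0.\tag{17}$$

The variations form a convex cone $\mathcal V$. On it we consider the affine maps

$$P(\xi):=\big(g_xz(T),\ \hat C+C'(z,w)\big)\in Y:=\mathbb R\times L^\infty([0,T],\mathbb R^p),\qquad Q(\xi):=\psi_xz(T)\in\mathbb R^q .$$

*Claim. There are no variations $\xi_0,\dots,\xi_q$ with $P(\xi_i)\ll0$ for which the $Q(\xi_i)$ are the vertices of a simplex $\Sigma\subset\mathbb R^q$ having $0$ in its interior.* (For $q=0$, read $\Sigma=\mathbb R^0=\{0\}$.)

Suppose there are. Affine interpolation gives, for each $a\in\Sigma$, a variation

$$\xi_a=\Big(z_a,\,w_a,\,\sum_{j=1}^L\alpha_j(a)\Delta_j\Big),\qquad\Delta_j=f[\hat x,u^j]-\hat f,$$

with fixed $u^j\in\mathcal U$ and affine $\alpha_j\ge0$. It satisfies $Q(\xi_a)=a$, and all components of $P(\xi_a)$ are at most $-c$ for a fixed $c>0$.

Let $\varepsilon>0$ be small and $M$ a positive integer. Cut $[0,T)$ into cells of length $h/M$. Starting from the left end of each cell, lay off consecutive intervals of lengths $\varepsilon\alpha_j(a)h/M$, $j=1,\dots,L$. Let $S_j$ be the union of the $j$-th intervals, and let $S_0$ be the rest. All these sets are periodic. Define

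$$u_a:=\hat u+\varepsilon w_a\ \text{ on }S_0,\qquad u_a:=u^j\ \text{ on }S_j\quad(j\ge1).$$

The function $\sigma_j:=\chi_{S_j}-\varepsilon\alpha_j(a)$ is bounded by $1$ and has mean zero on every cell. Therefore $\int_0^t\sigma_j\Delta\,\mathrm d\tau\to0$ as $M\to\infty$, uniformly in $t$ and $a$, for every $\Delta\in L^1$. Indeed, the integral is $O(1/M)$ for a step function, and step functions are dense in $L^1$. Fix $M=M(\varepsilon)$ such that

$$\Big|\int_0^t\sum_{j=1}^L\sigma_j\Delta_j\,\mathrm d\tau\Big|\le\varepsilon^2\quad\text{for all }t\text{ and }a.\tag{18}$$

Put $\tilde x_a:=\hat x+\varepsilon z_a$. All estimates below are uniform in $a$ and $t$. By (17), (14) and Taylor's formula,

$$\dot{\tilde x}_a=\hat f+\varepsilon f'(z_a,w_a)+\varepsilon\sum_j\alpha_j(a)\Delta_j,\qquad f[\tilde x_a,u_a]=\begin{cases}\hat f+\varepsilon f'(z_a,w_a)+o(\varepsilon)&\text{on }S_0,\\ \hat f+\Delta_j+O(\varepsilon)&\text{on }S_j,\ j\ge1.\end{cases}$$

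The sets $S_1,\dots,S_L$ have measure $O(\varepsilon)$. Hence

$$\Big\|f[\tilde x_a,u_a]-\dot{\tilde x}_a-\sum_j\sigma_j\Delta_j\Big\|_1=o(\varepsilon).$$

Multiply $f$ by a smooth cutoff equal to one on a large fixed ball, so that it becomes globally Lipschitz. Let $x_a$ be the state belonging to $u_a$. Then (15) and (18) give

$$\|x_a-\hat x-\varepsilon z_a\|_\infty=o(\varepsilon).\tag{19}$$

In particular, the cutoff has no effect for small $\varepsilon$. For fixed $\varepsilon$, the map $a\mapsto u_a$ is continuous into $L^1$, so $a\mapsto x_a(T)$ is continuous by (15).

From (14) and (19) we obtain, for small $\varepsilon$,

$$\begin{aligned}
C[x_a,u_a]&=(1-\varepsilon)\hat C+\varepsilon\big(\hat C+C'(z_a,w_a)\big)+o(\varepsilon)<0&&\text{on }S_0,\\
C[x_a,u_a]&=C[\hat x,u^j]+O(\varepsilon)<0&&\text{on }S_j,\ j\ge1,\\
g(x_a(T))&\le g(\hat x(T))-c\varepsilon+o(\varepsilon)<g(\hat x(T)),\\
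\psi(x_a(T))&=\varepsilon a+o(\varepsilon).
\end{aligned}$$

By the last line, the continuous map $a\mapsto a-\psi(x_a(T))/\varepsilon$ sends $\Sigma$ into a small ball around $0$, and hence into $\Sigma$. Brouwer's theorem gives a fixed point $a$. There $\psi(x_a(T))=0$, so $(u_a,x_a)$ is admissible and has a smaller cost than $(\hat u,\hat x)$. However, $\|u_a-\hat u\|_\infty\le R$ for a fixed $R<\rho$, and $\|u_a-\hat u\|_1+\|x_a-\hat x\|_\infty=O(\varepsilon)$. This contradicts optimality and proves the claim.

**Step 3: Separation.** Consider the convex set

$$\mathcal A:=\{(P(\xi)+b,\ Q(\xi)):\ \xi\in\mathcal V,\ b\in Y,\ b\gg0\}\subset Y\times\mathbb R^q.$$

The origin is not an interior point of $\mathcal A$. Otherwise $\mathcal A$ would contain the points $(0,a_i)$ for the vertices $a_i$ of a small simplex around $0$, contrary to the claim.

It follows that some nonzero continuous linear functional is nonnegative on $\mathcal A$. If $Q(\mathcal V)$ does not span $\mathbb R^q$, take a nonzero vector orthogonal to it. Otherwise $Q(\mathcal V)$ contains a $q$-simplex with vertices $Q(\xi_i)$. Then $\mathcal A$ contains the product of the open set $\{b:\ b-P(\xi_i)\gg0\text{ for all }i\}$ with this simplex. Thus $\mathcal A$ has interior points, and the Hahn–Banach theorem applies.

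Write the functional as $(\lambda_0,\pi,\nu)$ with $\pi\in(L^\infty)^*$. Taking $b$ large shows that $\lambda_0\ge0$ and $\pi\ge0$. Taking $\xi=0$ and $b\to0$ gives $\pi(\hat C)\ge0$, so $\pi(\hat C)=0$ because $\hat C\le0$. With $\ell:=\lambda_0g_x+\nu^*\psi_x$, letting $b\to0$ now yields

$$\ell z(T)+\pi\big(C'(z,w)\big)\ge0\quad\text{for all }(z,w,e)\in\mathcal V.\tag{20}$$

**Step 4: The functional $\pi$ is a bounded function.** A measurable set $E\subset[0,T)$ lies in a periodic set $S$ of measure $|S|\le N|E|$. Take the variation with $w=\chi_S\bar w$ and $e=0$. By (15), applied to (17) with $\tilde x=0$, we have $\|z\|_\infty\le K|E|$. Periodicity, (16) and $\hat C\le0$ give

$$C'(0,w)=\chi_S\,C'(0,\bar w)\le-\gamma\chi_E\mathbf 1-\hat C .$$

Insert this into (20) and use $\pi\ge0$ and $\pi(\hat C)=0$. The result is

$$0\le\pi(\chi_E\mathbf 1)\le K|E|,$$

with $K$ independent of $E$. By positivity, $|\pi(b)|\le K\|b\|_1$ for simple functions $b$, and by uniform approximation for all $b\in L^\infty$. Since $(L^1)^*=L^\infty$, there is $\mu\in L^\infty$ with $\pi(b)=\int_0^T\mu^*b\,\mathrm dt$. The relations $\pi\ge0$ and $\pi(\hat C)=0$ now give (13).

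**Step 5: The adjoint equation.** Define $\lambda\in W^{1,\infty}$ by (9) and (10). This is possible because time reversal turns (9) into a linear delay equation. By (17) and $\ell z(T)=\int_0^T(\dot\lambda^*z+\lambda^*\dot z)\,\mathrm dt$, the left side of (20) equals

$$\int_0^T\Big(\dot\lambda(t)^*z(t)+\sum_{\delta=0}^d\big(\hat{\mathcal H}_{y_\delta}(t)z(t-r_\delta)+\hat{\mathcal H}_{v_\delta}(t)w(t-r_\delta)\big)+\lambda(t)^*e(t)\Big)\mathrm dt .$$

Substitute $t+r_\delta$ for $t$ in the $\delta$-th summand. The terms with $z$ cancel by (9), leaving

$$\int_0^T\sum_{\delta=0}^d\chi_{[0,T-r_\delta]}(t)\,\hat{\mathcal H}_{v_\delta}(t+r_\delta)\,w(t)\,\mathrm dt+\int_0^T\lambda^*e\,\mathrm dt\ge0.\tag{21}$$

With $e=0$ and $w$ arbitrary, this is (12). With $w=0$, it gives

$$\int_0^T\lambda^*\big(f[\hat x,u]-\hat f\big)\,\mathrm dt\ge0\quad\text{for all }u\in\mathcal U.\tag{22}$$

Suppose that $\lambda_0$, $\nu$ and $\lambda$ all vanish. Testing (12) with $\bar w$ then gives $\int_0^T\mu^*C'(0,\bar w)\,\mathrm dt=0$. By (13) and (16), this forces $\mu=0$, contrary to $(\lambda_0,\pi,\nu)\ne0$.

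**Step 6: The minimum condition.** Put

$$D(s,\Theta):=\sum_{i=0}^{N-1}\lambda(s+ih)^*\big(F_i(s,\Theta)-F_i(s,\hat\Theta(s))\big).$$

Fix $\Theta$ with rational coordinates and a rational $\beta>0$. Let $S'$ be the set of $s\in[0,h)$ with

$$D(s,\Theta)<0,\qquad G(s,\Theta)\le-\beta\ \text{ componentwise},\qquad|\Theta-\hat\Theta(s)|\le\rho-\beta .$$

Define $u:=\theta_i$ on $S'+ih$ for $i=0,\dots,N-1$, and $u:=\hat u+\varepsilon\bar w$ elsewhere. By (14), (16) and Taylor's formula as in (8), we have $u\in\mathcal U$ for small $\varepsilon>0$. Letting $\varepsilon\to0$ in (22) gives $\int_{S'}D(s,\Theta)\,\mathrm ds\ge0$. Thus $S'$ is a null set.

Discard these countably many null sets. For each remaining $s$, we have $D(s,\cdot)\ge0$ at the rational points of the open set

$$\{\Theta:\ G(s,\Theta)<0,\ |\Theta-\hat\Theta(s)|<\rho\},$$

and hence on its closure. By (8), this closure contains every $\Theta$ such that $(s,\Theta)$ is regular and $|\Theta-\hat\Theta(s)|<\rho$.

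Finally, let $t=s+jh$, and let $\Theta$ differ from $\hat\Theta(s)$ only by $\theta_j=u$. Only the terms with $i=j+k_\delta\le N-1$ remain in $D(s,\Theta)$. In such a term, $s+ih=t+r_\delta$ and $u$ occupies the argument $v_\delta$. Therefore $D(s,\Theta)\ge0$ is (11). ∎

**Remark.** Suppose that $C$ contains no delayed controls, that the rank condition of [10] holds at all points satisfying the constraints, and that $(\hat u,\hat x)$ is a Pontryagin minimum. Then Theorem 3.1 gives the conclusion of [10, Theorem 3.1] word for word, with nonzero multipliers.

## 4. Analytical examples

In each example, the pair satisfies both assumptions of [10], yet the conditions printed in [10, Theorem 3.1] admit only zero multipliers. Throughout, the state is scalar, $x_0=0$, $d=1$, $r_1=h=1$, and there is no terminal constraint.

**Example 1** (Regularity must be joint). Let $T=2$, $u=(u_1,u_2)$ and $u_0=(0,-1)$. Minimize $-x(2)$ subject to

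$$\dot x(t)=u_1(t),\qquad-u_2(t)\le0,\qquad x(t)+u_2(t-1)\le0 .$$

The constraints imply $x\le0$ on $[1,2]$, so the zero pair is a global minimum. Their gradients with respect to $(v_0,v_1)$ are constant and independent.

Condition (12) gives $\lambda=0$ and $\mu_1(t)=\chi_{[0,1]}(t)\mu_2(t+1)$. Then (9) gives $\mu_2=0$, hence $\mu_1=0$, and (10) gives $\lambda_0=0$. Two constraints at different times have combined into a pure state constraint.

**Example 2** (Regularity must hold at limit values). Let $T=1$. Minimize $-x(1)$ subject to

$$\dot x=u,\qquad u\,(t+u^2)\le0 .$$

The constraint means $u\le0$, so the zero pair is a global minimum. We have $\hat C_u(t)=t\ne0$ for $t>0$, and setting $\hat u(0)=-1$ makes the constraint inactive at $t=0$. Conditions (9), (10) and (12) give $\lambda=-\lambda_0$ and $\mu(t)=\lambda_0/t$. This function is bounded only if $\lambda_0=0$.

**Example 3** (The radius is needed). Let $T=1$ and $C\equiv-1$. Minimize $x(1)$ subject to $\dot x=u^2-u^3$. The zero pair is a weak minimum, with $\mu=0$ and $\lambda=\lambda_0$. Inequality (11) for $u=2$ reads $0\le-4\lambda_0$, so $\lambda_0=0$.

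**Example 4** (Feasibility must be tested at $t+r_\delta$). In [10], the comparison values are those with $\hat C(t\mid v_\delta=u)\le0$ for all $\delta$. Let $T=2$ and $u_0=2$. Minimize $x(2)$ subject to

$$\dot x(t)=u(t)^2,\qquad t-u(t-1)\le0 .$$

The global minimum is $\hat u(t)=t+1$ on $[0,1)$ and $\hat u=0$ on $[1,2]$. Assumption 2 holds, and $\lambda=\lambda_0$.

For $0<t<1$, the value $u=t$ passes the printed test, although it violates the constraint at time $t+1$. For this value, (11) reads $\lambda_0(t+1)^2\le\lambda_0t^2$, so $\lambda_0=0$. Then $\mu=0$ on $[1,2]$ by (12), and on $[0,1]$ by (13).

**Example 5** (Comparison values must be regular). Let $T=1$. Minimize $-x(1)$ subject to

$$\dot x=u,\qquad u\big((u-1)^2+x^2\big)\le0 .$$

The constraint allows $u\le0$, and also $u=1$ when $x=0$. Since $\dot x=0$ a.e. on the set $\{x=0\}$, every admissible control satisfies $u\le0$ a.e. Hence the zero pair is a global minimum.

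Along this pair $\hat C_u=1$ and $\hat C_x=0$, so Assumption 2 holds, $\lambda=-\lambda_0$ and $\mu=\lambda_0$. The value $u=1$ is feasible but not regular. For it, (11) reads $0\le-\lambda_0$, so $\lambda_0=0$.

## 5. Conclusion

For commensurate delays and jointly regular mixed inequalities, the Minimum Principle follows from one fixed point construction and one separation. The delays enter only through the periodicity of the switching sets and a shift of the integration variable. A single inward direction yields the boundedness of $\mu$, the nontriviality of $(\lambda_0,\nu,\lambda)$ and the pointwise minimum condition at regular values within the radius of optimality. The examples show that the corrections to the published statement are required by the problem itself, whatever the method of proof.

## REFERENCES

[1] A. V. Arutyunov, D. Yu. Karamzin and F. L. Pereira, Maximum principle in problems with mixed constraints under weak assumptions of regularity, *Optimization*, **59** (2010), 1067–1083.

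[2] A. Boccia and R. B. Vinter, Optimal control problems with time delays (preliminary version), arXiv:1612.08393.

[3] M. d. R. de Pinho, M. M. A. Ferreira and G. Smirnov, Optimal control problem with regular mixed constraints via penalty functions, *J. Optim. Theory Appl.* (2024).

[4] A. V. Dmitruk, Application of sliding mode method to optimal control problems with mixed constraints, *Funct. Anal. Appl.*, **10** (1976), 197–201.

[5] A. V. Dmitruk, Variations of $v$-change of time in an optimal control problem with state and mixed constraints, *Izv. Math.*, **87** (2023), 726–767.

[6] A. V. Dmitruk and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707.

[7] A. Ya. Dubovitskii and A. A. Milyutin, Extremum problems in the presence of restrictions, *USSR Comput. Math. Math. Phys.*, **5** (1965), 1–80.

[8] R. V. Gamkrelidze, On some extremal problems in the theory of differential equations with applications to the theory of optimal control, *SIAM J. Control*, **3** (1965), 106–128.

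[9] L. Göllmann, D. Kern and H. Maurer, Optimal control problems with delays in state and control variables subject to mixed control-state constraints, *Optimal Control Appl. Methods*, **30** (2009), 341–365.

[10] L. Göllmann and H. Maurer, Theory and applications of optimal control problems with multiple time-delays, *J. Ind. Manag. Optim.*, **10** (2014), 413–441.

[11] T. Guinn, Reduction of delayed optimal control problems to nondelayed problems, *J. Optim. Theory Appl.*, **18** (1976), 371–377.

[12] A. Halanay, Optimal controls for systems with time lag, *SIAM J. Control*, **6** (1968), 215–234.

[13] G. L. Kharatishvili, Maximum principle in the theory of optimal time-delay processes, *Dokl. Akad. Nauk SSSR*, **136** (1961), 39–42.

[14] K. Makowski and L. W. Neustadt, Optimal control problems with mixed control-phase variable equality and inequality constraints, *SIAM J. Control*, **12** (1974), 184–228.

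[15] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, American Mathematical Society, Providence, RI, 1998.

[16] L. W. Neustadt, *Optimization. A Theory of Necessary Conditions*, Princeton University Press, Princeton, NJ, 1976.

[17] J. F. Rosenblueth, J. Warga and Q. J. Zhu, On the characterization of properly relaxed delayed controls, *J. Math. Anal. Appl.* (1997), doi:10.1006/jmaa.1997.5379.

[18] G. V. Smirnov, Exponential penalty functions for optimal control problems with constraints: necessary conditions of optimality, *Set-Valued Var. Anal.*, **33** (2025), Article 20.

[19] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
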